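# A Short Convergence Proof for Inner Approximation in Mixed Integer Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Das, Anand and Jayaswal proposed an inner-approximation algorithm for mixed integer concave minimization, and stated a BigM value, an error bound and global convergence for it. Two examples in the plane show that all three assertions are false in their stated generality. All three become true, for the same problems and with the same constants, once the slope in the lower level problem is capped at the Lipschitz constant. They then follow from one supporting plane and one identity. The cap leaves the approximation unchanged exactly when the Lipschitz property assumed in the original argument holds, which includes the separable case. We also prove convergence without a cap for linearly constrained problems whose subproblems are solved exactly, and for initial sets that enclose the feasible region with a margin.

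## 1. Introduction

Economies of scale lead to concave costs in knapsack, production and location models. Such models can have many local minima, so an exact method needs lower bounds that provably approach the optimal value.

Classical methods obtain these bounds from cuts (Tuy 1964), branching (Falk & Soland 1969) or successive underestimation (Falk & Hoffman 1976). Sinha et al. (2022), abbreviated SDAJ below, interpolate the concave term $\phi$ on a sample set through a linear program. They linearize its Karush-Kuhn-Tucker (KKT) conditions with BigM constraints, minimize, and add the minimizer to the sample. Let $K_1$ and $K_2$ be Lipschitz constants of the convex and concave terms, $D$ the diameter of the domain, and $\Delta=\phi^{\max}-\phi^{\min}$. Their main result has three parts, numbered here as in the arXiv version.

1. The BigM values $M_1=K_2D+\Delta$ and $M_2=1$ are valid (SDAJ, Theorem 3).
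2. If consecutive iterates are within $\delta$, the lower bound is within $(K_1+K_2)\delta$ of the optimal value (SDAJ, Theorem 6, where the difference is printed with the wrong sign).
3. The algorithm converges to the global optimum (the conclusion drawn from SDAJ, Theorems 4–6).

**This result cannot be proved as it stands.** In Appendix A, parts 1 and 2 fail, and the algorithm certifies the worst feasible point as optimal. In Appendix B, part 3 fails even when every bilevel program is solved exactly. The error lies in SDAJ's Theorem 2, which asserts that the interpolant inherits the Lipschitz constant of $\phi$. Its proof takes the gradient of each linear piece to be a supergradient of $\phi$. That is true on an interval but can fail on a thin triangle.

In this paper, we add one constraint to the lower level problem and prove all three parts for the entire problem class. The proof is also simpler. It uses only the plane that is optimal at the current point. It needs no analysis of the linear pieces, no Lipschitz theorem for the interpolant, and no separate treatment of repeated iterates. The BigM value and the error bound both come from identity (5) below.

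The ingredients have precedents. Inner approximations with bounded slopes are used for convex value functions in dual dynamic programming (Baucke et al. 2017, Leclère et al. 2020, Zhang & Sun 2022), and our capped function is that construction with signs reversed. Deducing convergence from the clustering of iterates goes back to Kelley (1960), Piyavskii (1972) and Shubert (1972). The dual of the interpolation program already appears in SDAJ's BigM argument. Our contribution is the counterexamples, the short proof for the repaired method, and the results on when no repair is needed. We know of no earlier correction or shorter proof.

Section 2 describes the algorithm and gives the complete proof of the main result (Theorems 1–3). Sections 3 and 4 treat the unmodified approximation on separable and linearly constrained problems, respectively. Section 5 concludes, and the appendices contain the counterexamples.

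## 2. Algorithm Description

The problem is

$$v^*=\min_{x\in X}\ f(x)+\phi(x),\tag{1}$$

where $X\subset\mathbb R^n$ is nonempty and compact. This covers bounds, continuous constraints $g_i(x)\le0$ and integrality restrictions. Let $S_1$ be a finite set whose convex hull $P$ contains $X$. We assume that $P$ has nonempty interior, since otherwise one works in its affine hull.

Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The function $f$ is $K_1$-Lipschitz on $X$, and $\phi$ is concave and $K_2$-Lipschitz on $P$, with $K_2>0$. Put $D=\operatorname{diam}P$ and $\Delta=\max_P\phi-\min_P\phi$. The proofs need neither convexity of $f$ and $g_i$ nor strict concavity of $\phi$.

Let $S_c=\{z^1,\dots,z^\tau\}$, with $S_1\subseteq S_c\subset P$, be the sample at iteration $c$. For a plane $\ell(y)=\alpha+\beta\cdot y$, define the slacks $\gamma_j=\ell(z^j)-\phi(z^j)$. At $x\in P$, the approximation of SDAJ and its linear programming dual are

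$$\hat\phi_c(x)=\max_{\mu\ge0}\Big\{\sum_j\mu_j\phi(z^j):\sum_j\mu_j=1,\ \sum_j\mu_jz^j=x\Big\}=\min_{\alpha,\beta}\{\ell(x):\gamma\ge0\}.\tag{2}$$

The *capped* approximation has one more constraint:

$$\psi_c(x)=\min_{\alpha,\beta}\{\ell(x):\gamma\ge0,\ \|\beta\|_*\le K_2\}.\tag{3}$$

The lower bound program is

$$LB_c=\min_{x\in X}\ f(x)+\psi_c(x).\tag{4}$$

Both minima are attained. In (3), the best $\alpha$ is $\max_j(\phi(z^j)-\beta\cdot z^j)$, and $\beta$ ranges over a compact ball. In (4), $\psi_c$ is continuous because it is a minimum of $K_2$-Lipschitz functions.

**Theorem 1.** *On $P$ we have $\psi_c\le\psi_{c+1}\le\phi$ whenever $S_c\subseteq S_{c+1}$. Hence $LB_c\le LB_{c+1}\le v^*$.*

*Proof.* A larger sample adds constraints to (3), which gives the first inequality. At an interior point $x$ of $P$, take a plane $\ell\ge\phi$ with $\ell(x)=\phi(x)$. For all small $h$,
$$\beta\cdot h\le\phi(x)-\phi(x-h)\le K_2\|h\|.$$
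Thus $\ell$ is feasible in (3) for every sample, and $\psi_{c+1}(x)\le\phi(x)$. Continuity extends this to the boundary of $P$. ∎

If $\ell$ is optimal in (3) at $x$, then $\ell(x)=\psi_c(x)$, and therefore

$$\boxed{\ \gamma_j=\psi_c(x)-\phi(z^j)+\beta\cdot(z^j-x).\ }\tag{5}$$

Bounding the right side gives the BigM value. Using $\gamma_j\ge0$ will give convergence.

**Theorem 2.** *At every $x\in P$, the optimal slacks in (3) satisfy $\gamma_j\le M_1=K_2D+\Delta$, and the multipliers of the constraints $\gamma_j\ge0$ satisfy $\mu_j\le M_2=1$.*

*Proof.* By (5) and Theorem 1,
$$\gamma_j\le\phi(x)-\phi(z^j)+K_2\|z^j-x\|\le\Delta+K_2D.$$
The multipliers are nonnegative, and stationarity in $\alpha$ says that they sum to one. ∎

For a polyhedral norm, (3) is a linear program, so the single level reduction remains available. Write $\|\beta\|_*=\max_i a^i\cdot\beta$. Give the constraints $a^i\cdot\beta\le K_2$ slacks $\sigma_i$ and multipliers $\lambda_i$. With binary variables $u_j$ and $w_i$, program (4) becomes

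$$
\begin{aligned}
\min\quad&f(x)+\sum_j\mu_j\phi(z^j)-K_2\sum_i\lambda_i\\
\text{subject to}\quad&x\in X,\qquad\sum_j\mu_j=1,\qquad\sum_j\mu_jz^j-\sum_i\lambda_ia^i=x,\\
&\gamma_j=\alpha+\beta\cdot z^j-\phi(z^j),\qquad\sigma_i=K_2-a^i\cdot\beta,\\
&0\le\gamma_j\le M_1u_j,\qquad0\le\mu_j\le1-u_j,\\
&0\le\sigma_i\le2K_2w_i,\qquad0\le\lambda_i\le D(1-w_i).
\end{aligned}\tag{6}
$$

The constraints impose the KKT conditions of (3), under which the objective equals $f(x)+\ell(x)$. The upper bounds exclude no KKT point. Theorem 2 covers $\gamma$ and $\mu$, symmetry of the norm gives $\sigma_i\le2K_2$, and complementarity gives
$$K_2\sum_i\lambda_i=\beta\cdot\Big(\sum_j\mu_jz^j-x\Big)\le K_2D.$$

For convex $f$ and $g_i$, (6) is a convex mixed integer program. Deleting $\lambda,\sigma,w$ recovers the program of SDAJ. With the 1-norm, the $a^i$ are the signed unit vectors, and the cap costs $2n$ binary variables.

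Theorems 1–3 hold exactly for the Euclidean norm too, but (3) is then a conic program. To use (6) with Euclidean data, choose a polyhedral norm between $\|\cdot\|_2$ and $(1+\eta)\|\cdot\|_2$, for any $\eta>0$. The constants $K_1,K_2$ remain valid, and distances grow by at most the factor $1+\eta$.

**Algorithm 1 (capped inner approximation).** For $c=1,2,\dots$:

1. Find any minimizer $x^c$ of (4), with value $LB_c$.
2. Set $UB_c=f(x^c)+\phi(x^c)$, and stop if $UB_c-LB_c\le\epsilon$.
3. Set $S_{c+1}=S_c\cup\{x^c\}$, optionally adding finitely many other points of $P$.

The *uncapped* algorithm uses $\hat\phi_c$ in place of $\psi_c$. Statements about limits refer to runs without the stopping test.

### 2.1. The Initial Set

The capped algorithm accepts any enclosing set $S_1$, including the box corners and the simplex suggested by SDAJ.

Without the cap the choice matters, because a margin around $X$ bounds the slopes by itself. The estimate is standard (compare Rockafellar 1970, Theorem 10.4). Suppose that $P$ contains the ball of radius $\rho>0$ about each $x\in X$. An optimal plane in (2) is at least $\min_P\phi$ on $S_1$, and hence on $P$. Its value at $x$ is at most $\max_P\phi$. Therefore

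$$\rho\|\beta\|_*=\ell(x)-\min_{\|h\|\le\rho}\ell(x+h)\le\Delta.\tag{7}$$

### 2.2. Convergence Results

**Theorem 3.** *In Algorithm 1, if $\|x^c-x^b\|\le\delta$ for some $b<c$, then*

$$0\le v^*-LB_c\le(K_1+K_2)\delta\qquad\text{and}\qquad0\le UB_c-LB_c\le2K_2\delta.$$

*Both $LB_c$ and $UB_c$ converge to $v^*$, and every accumulation point of the iterates solves (1).*

*Proof.* Theorem 1 and feasibility give $LB_c\le v^*\le UB_c$. Apply (5) with $x=x^c$ and $z^j=x^b$. Since $\gamma_j\ge0$,

$$\phi(x^b)-\psi_c(x^c)\le\beta\cdot(x^b-x^c)\le K_2\delta.$$

Adding $f(x^b)-f(x^c)\le K_1\delta$ and using $v^*\le UB_b$ gives the first estimate. Adding $\phi(x^c)-\phi(x^b)\le K_2\delta$ instead gives the second.

Consequently, an iterate with $UB_c-LB_c>\epsilon>0$ is farther than $\epsilon/(2K_2)$ from all earlier iterates. Since $X$ is compact, this happens only finitely often. Thus the gap tends to zero, and both bounds tend to $v^*$. The last assertion follows from continuity of $f+\phi$. ∎

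This completes the proof of the main result. Taking $b=c-1$ gives the error bound of SDAJ. Taking $\delta=0$ shows that any repeated iterate is optimal, which is the assertion of their Theorem 4. In particular, a pure integer problem is solved exactly within $|X|+1$ iterations.

The proofs of Theorems 2 and 3 use the cap only to bound the slope of an optimal plane. Also, $\hat\phi_c\le\phi$ by Jensen's inequality. So if optimal planes in (2) at points of $X$ can always be chosen with $\|\beta\|_*\le L$, the same lines apply to the uncapped algorithm. They give $M_1=LD+\Delta$, the error bound $(K_1+L)\delta$, and convergence. By (7), a margin $\rho$ allows $L=\Delta/\rho$.

SDAJ's Theorem 5 further asserts that the lower bound increases strictly after every nonoptimal iterate. This is not needed above, and it is false with or without the cap. Take $X=P=[-1,1]$, $S_1=\{-1,1\}$, $f=1$ and $\phi=1-x^2$. The nonoptimal point $0$ is a valid first iterate, yet every lower bound equals $1$.

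## 3. Separable Concave Problem

The knapsack problems of SDAJ have separable objectives, $\phi(x)=\sum_k\phi_k(x_k)$. When such a function is interpolated term by term, the cap is redundant.

**Theorem 4.** *The equality $\psi_c=\hat\phi_c$ holds on $P$ if and only if $\hat\phi_c$ is $K_2$-Lipschitz there. In particular, it holds if $\phi$ is separable and $S_c$ is a product grid, and so it always holds for $n=1$.*

*Proof.* Necessity holds because $\psi_c$ is $K_2$-Lipschitz. For sufficiency, note that $\psi_c\ge\hat\phi_c$ by definition. The function $\hat\phi_c$ is concave and agrees with $\phi$ on $S_c$. If it is $K_2$-Lipschitz, Theorem 1 applied to it in place of $\phi$ gives $\psi_c\le\hat\phi_c$.

In the separable case, take a grid cell $\prod_k[p_k,q_k]$ containing $x$, and let $\ell_k$ be the chord of $\phi_k$ over $[p_k,q_k]$. By concavity, the plane $\ell(y)=\sum_k\ell_k(y_k)$ is at least $\phi$ on the grid. It equals $\phi$ at the corners of the cell, so it is optimal in (2) at $x$.

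Each $\phi_k-\ell_k$ has a maximizer in $(p_k,q_k)$. Hence the slope of $\ell$ is a supergradient of $\phi$ at an interior point of $P$. As in the proof of Theorem 1, it satisfies the cap. ∎

The proof shows that $\hat\phi_c$ on a product grid is the sum of the univariate interpolants. Thus, for term by term interpolation, Theorems 2 and 3 hold for the unmodified algorithm, with Theorem 2 applied to each univariate program. More generally, they hold for every run in which the conclusion of SDAJ's Theorem 2 is true.

## 4. Linearly Constrained Problem

The production-transportation problems of SDAJ have square root costs, which are not Lipschitz at zero. Their constraints are linear, however, and this is enough for convergence. The next theorem covers all bounded mixed integer linear feasible sets and all finite ones.

**Theorem 5.** *Let $X$ be a finite union of polytopes, let $f$ be $K_1$-Lipschitz, and let $\phi$ be concave and continuous on $P$. If the uncapped algorithm minimizes $f+\hat\phi_c$ exactly, then $LB_c$ and $UB_c$ converge to $v^*$. If $f$ is affine, then after finitely many iterations an optimal point has been generated and $LB_c=v^*$.*

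*Proof.* Jensen's inequality gives $LB_c\le v^*\le UB_c$. Label each iterate by a face, of one of the polytopes, that contains it in its relative interior. There are finitely many labels.

Suppose that $x^b$ and $x^c$ share a label, with $b<c$. Then $y=x^c+t(x^c-x^b)$ lies in $X$ for some $t>0$. Let $\ell$ be optimal in (2) at $x^c$. Since $\ell\ge\hat\phi_c$ on $P$, we have $f(x^c)+\ell(x^c)\le f(y)+\ell(y)$. Together with $\ell(x^b)\ge\phi(x^b)$, this gives

$$\phi(x^b)-\hat\phi_c(x^c)\le\beta\cdot(x^b-x^c)\le\frac{f(y)-f(x^c)}{t}\le K_1\|x^c-x^b\|.\tag{8}$$

Hence $UB_c-LB_c\le\phi(x^c)-\phi(x^b)+K_1\|x^c-x^b\|$. If infinitely many gaps exceeded some $\epsilon>0$, a convergent subsequence of those iterates with a common label would contradict this inequality.

For affine $f$, the quotient in (8) equals $f(x^c)-f(x^b)$. The first repeated label therefore gives $UB_b\le LB_c$, so both equal $v^*$. ∎

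Theorem 5 does not validate the original BigM value, which fails on the linearly constrained example in Appendix A.

## 5. Conclusions

The guarantees stated by SDAJ fail for the unmodified algorithm already in dimension two. With the slope capped at $K_2$, the BigM value, the error bound and global convergence hold for their whole problem class, and all three follow from Theorem 1 and identity (5). The original guarantees remain correct for separable Lipschitz functions interpolated term by term. The computational cost of the cap has not been tested here.

## Appendix A. Counterexample for the Original BigM Value and Error Bound

In both appendices, $P=[-1,1]^2$, the set $S_1$ consists of the four corners, and

$$\phi(x)=2-x_1^2-x_2^2.$$

This function is strictly concave, nonnegative on $P$ and zero at the corners. In the Euclidean norm, $K_2=D=2\sqrt2$ and $\Delta=2$, so $M_1=10$.

Take $X=\{0\}\times[0.8,0.9]$ and $f(x)=x_2$, so that $K_1=1$. The objective at $(0,t)$ is $2+t-t^2$, which decreases from $2.16$ to $v^*=2.09$. We run the uncapped algorithm.

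*Iteration 1.* Here $\hat\phi_1=0$, so $x^1=(0,0.8)$ and $\phi(x^1)=1.36$.

*Iteration 2.* The plane $\ell(y)=6.8(1-y_2)$ is feasible in (2) and agrees with $\phi$ at $x^1$ and $(\pm1,1)$. Every point of $X\setminus\{x^1\}$ is interior to the triangle with these vertices, so $\ell$ is the unique optimal plane there. This has three consequences.

- **The Lipschitz claim fails**, since $6.8>K_2$.
- **The error bound fails.** Exact minimization gives $x^2=(0,0.9)$ and $LB_2=1.58$. With $\delta=0.1$, we have $v^*-LB_2=0.51$, whereas $(K_1+K_2)\delta<0.39$.
- **The BigM value fails.** The slack of $\ell$ at $(\pm1,-1)$ is $13.6>M_1$, so the linearized program excludes all of $X\setminus\{x^1\}$. The point $x^1$ remains feasible, because its tangent plane has slacks $\|z^j-x^1\|^2\le4.24$. The algorithm returns $x^1$ again and stops with $LB=UB=2.16$, the maximum of the objective over $X$.

The same failures occur in the 1-norm, where $K_1=1$, $K_2=2$, $D=4$ and again $M_1=10$. In that norm the capped algorithm produces the lower bounds $0.8$, $2.06$ and $2.09$, ending at the optimum.

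Without the cap, no value of $M_1$ depending only on $\phi$ and $P$ is valid. For $X=\{0\}\times[1-\eta,1-\eta/2]$ with $0<\eta\le0.2$, the same calculation gives a slack of at least $2/\eta$.

## Appendix B. Counterexample for Convergence Without the Cap

Keep $P$, $S_1$ and $\phi$, and take

$$X=\{x\in P:x_1^2+x_2\le1\},\qquad f(x)=\tfrac12(3+x_1-x_2).$$

Run the uncapped algorithm with exact minimization and $S_{c+1}=S_c\cup\{x^c\}$. We show that, for every $c$ and every way of breaking ties,

$$LB_c<1,\qquad v^*=\tfrac32,\qquad UB_c\ge\tfrac{15}8.$$

*The optimal value.* Let $x\in X$ with $x_2\ge0$. Then $x_1^2+x_2^2\le x_1^2+x_2\le1$, so $\phi(x)\ge1$. Also $f(x)\ge\frac12(2+x_1+x_1^2)\ge\frac78$. Thus

$$f(x)+\phi(x)\ge\tfrac{15}8\quad\text{for all }x\in X\text{ with }x_2\ge0.\tag{9}$$

The only extreme points of $X$ not covered by (9) are $(-1,-1)$ and $(1,-1)$, with values $\frac32$ and $\frac52$. The objective is concave, so $v^*=\frac32$.

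*The lower bounds.* The point $p=(0,1)$ is the only point of $X$ on the top edge of $P$, and $p\notin S_1$. Suppose that $p\notin S_c$. Then the only samples on that edge are corners, so the plane $s(1-y_2)$ is feasible in (2) for some large $s$. Evaluating it at $(-t,1-t^2)\in X$ gives, for small $t>0$,

$$LB_c\le1-\tfrac t2+\big(s+\tfrac12\big)t^2<1.$$

Since $\hat\phi_c\ge0$, it follows that $f(x^c)<1=f(p)$. Hence $p\notin S_{c+1}$. By induction, $LB_c<1$ and $f(x^c)<1$ for all $c$.

*The upper bounds.* The inequality $f(x^c)<1$ means that $x_2^c>1+x_1^c\ge0$. By (9), $UB_c\ge\frac{15}8$.

Neither bound approaches the optimal value, and no accumulation point of the iterates is optimal.
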